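# Nearly Sharp Bounds on the Dimension and Accuracy of First and Second-Order Approximations in Nonsmooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximations of mappings can replace the Clarke generalized Jacobian and Hessian in optimality conditions, and they can have a much smaller dimension. We determine, up to logarithmic factors, the worst-case loss of accuracy caused by lowering the dimension. Fix $\eta>0$ and let $(1+\eta)(m+n)\le d\le(1-\eta)mn$. At each point, every locally Lipschitz mapping from $\mathbb R^n$ to $\mathbb R^m$ has a first-order approximation of dimension at most $d$ whose directional widths are at most $O(\sqrt{mn(m+n)/d})$ times those of the Clarke Jacobian. We construct a mapping for which this bound cannot be improved by more than a factor $O(\log^2(mn))$. Analogous bounds are proved for those second-order approximations of $C^{1,1}$ mappings whose first component is the derivative. When $\sqrt n$ is large compared with $\log(mn)$, we also construct a locally Lipschitz objective for which every approximation of dimension at most $3mn/4$ misses, after a suitable linear perturbation, a Pareto descent direction detected by the Clarke Jacobian.

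**Key Words.** First and second-order approximations, Clarke generalized Jacobian, vector optimization, optimality conditions, dimension reduction, lower bounds.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$, and let $\mathbb R^m$ be ordered by a closed convex cone $C$ having interior points. Khanh and Tuan (Ref. 1) obtained optimality conditions for the problem

$$\text{(VP)}\qquad \min f(x),\ \text{ s.t. } x\in\mathbb R^n,$$

and for its constrained and infinite dimensional versions, in terms of the approximations of Refs. 2-3. The Clarke generalized Jacobian and Hessian (Refs. 4-5) are particular approximations, so these conditions extend those of Ref. 6; see also Ref. 7. The freedom to choose the approximation allows one to work with small sets. Example 2.1 of Ref. 1 gives an approximation of lower dimension than the Clarke Jacobian, and Example 3.3 there verifies the compactness assumptions by placing an approximation in a three dimensional space. This paper asks how far such savings can go in general.

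A Clarke Jacobian may have dimension $mn$, whereas a first-order approximation of dimension $m+n-1$ always exists (Example 2.1 below). But an approximation is useful only if it confines the slopes of $f$ to short intervals. We call its *loss* the largest factor by which these intervals are longer than those given by the Clarke derivative. Let $\Delta_s(n,m,d)$ be the worst case, over all mappings, of the least loss of an approximation of order $s$ and dimension at most $d$. For $s=1$ the mappings are locally Lipschitz. For $s=2$ they are of class $C^{1,1}$, and the first component of the approximation is the derivative. Put

$$N_1=mn,\qquad N_2=m\lfloor n^2/4\rfloor .$$

Our main result is that, for $\eta\in(0,1)$ and $(1+\eta)(m+n)\le d\le(1-\eta)N_s$,

$$\frac{c\,\eta}{\log^{2s}N_s}\sqrt{\frac{mn^s(m+n)}{d}}\ \le\ \Delta_s(n,m,d)\ \le\ \kappa_\eta\sqrt{\frac{mn^s(m+n)}{d}}, \tag{1}$$

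where $c>0$ is absolute and $\kappa_\eta$ depends only on $\eta$. For instance, let $s=1$ and $m=n$, and ignore logarithms. Then halving the dimension of the Clarke Jacobian costs a factor $\sqrt n$, and reducing it to $3n$ costs a factor $n$. The upper bound is achieved by compact convex sets. The lower bound applies to all approximations, convex or not.

Let us describe the closest earlier work. That a set of matrices acts as a generalized derivative only through the images of single vectors underlies the plenary hulls of Sweetser (Ref. 8) and the fans of Ioffe (Ref. 9). The approximate Jacobians of Jeyakumar and Luc (Ref. 10) exploit this to allow small sets. The existence of low dimensional approximations, with no control of the loss, is a question about transitive spaces of matrices (Ref. 11).

Controlling the loss amounts to mapping the rank-one matrices linearly into a low dimensional normed space while nearly preserving a given seminorm. For the Frobenius norm, dimension $O(m+n)$ suffices with bounded distortion (Candès and Plan, Ref. 12). Zhang and Kileel (Ref. 13) treat images of polynomial mappings in Euclidean spaces, with an additional logarithm in the dimension. Together with John's theorem, such Euclidean results yield the loss $O(\sqrt{mn})$, which does not decrease as $d$ grows. Johnson and Naor (Ref. 14) show that linear dimension reduction for finite sets forces a space to be nearly Euclidean, but in their setting the target is a subspace of the original space. We know of no earlier lower bound for the loss, and of no upper bound with the dependence on $d$ in (1).

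Three ideas in the proofs come from elsewhere. The upper bound uses Barvinok's device of taking powers of linear functionals (Ref. 15). The example is a random polytope in the spirit of Gluskin (Ref. 16). Its analysis uses a regularized version of the changes of density of Lewis and Forster (Refs. 17-18).

Section 2 contains the definitions and first examples. Sections 3 and 4 prove the upper and lower bounds, respectively. Section 5 shows the effect of low dimension on the first-order necessary condition of Ref. 1 for the Pareto cone.

## 2. Dimension and Loss of Approximations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Euclidean inner products and norms. For matrices these are the Frobenius ones, and $\|\cdot\|_{\rm op}$ is the operator norm. The closed unit ball of a Euclidean space $E$ is $B_E$. The letters $c,c_1,c_2$ denote positive absolute constants, and $c$ may change from line to line.

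Let $\mathcal M_1$ be the space of linear mappings from $\mathbb R^n$ to $\mathbb R^m$, and $\mathcal M_2$ that of bilinear mappings from $\mathbb R^n\times\mathbb R^n$ to $\mathbb R^m$. Put $M[h]=Mh$ for $M\in\mathcal M_1$ and $M[h]=M(h,h)$ for $M\in\mathcal M_2$. For $A\subseteq \mathcal M_s$, put $A[h]=\{M[h]:M\in A\}$. Throughout, $s\in\{1,2\}$, and $C^{0,1}$ is the class of locally Lipschitz mappings.

**Definition 2.1** See Refs. 2-3.

(i) A set $A\subseteq\mathcal M_1$ is a first-order approximation, or an approximation of order 1, of $f$ at $x_0$ if
$$\operatorname{dist}(f(x_0+h)-f(x_0),A[h])=o(\|h\|).$$

(ii) Let $f$ be differentiable at $x_0$. A set $A\subseteq\mathcal M_2$ is an approximation of order 2 of $f$ at $x_0$ if
$$\operatorname{dist}(f(x_0+h)-f(x_0)-f'(x_0)h,A[h])=o(\|h\|^2).$$

In the terminology of Refs. 1 and 3, part (ii) says that the pair $(\{f'(x_0)\},A)$ is a second-order approximation. If $A$ is an approximation and $A[h]\subseteq A'[h]$ for all $h$, then clearly $A'$ is an approximation too.

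**Definition 2.2** See Refs. 4-5. For $f$ of class $C^{s-1,1}$, put
$$J_sf(x_0)=\tfrac1{s!}\operatorname{clco}\{\lim f^{(s)}(x_i):x_i\to x_0,\ f^{(s)}(x_i)\text{ exists}\}.$$

Thus $J_1f=\partial_Cf$ is the Clarke Jacobian, and $J_2f$ is half of the Clarke Hessian.

**Proposition 2.1** See Ref. 1, Proposition 2.4. If $f$ is of class $C^{s-1,1}$, then the compact convex set $J_sf(x_0)$ is an approximation of order $s$ of $f$ at $x_0$.

**Definition 2.3.** The dimension $\dim A$ of a nonempty set $A\subseteq\mathcal M_s$ is that of its affine hull. Its width at $(h,\lambda)\in\mathbb R^n\times\mathbb R^m$ is
$$\omega_A(h,\lambda)=\sup\{\langle\lambda,(M-M')[h]\rangle:M,M'\in A\}.$$
If $A$ is an approximation of order $s$ of $f\in C^{s-1,1}$ at $x_0$, its loss is
$$\operatorname{loss}(A)=\inf\{D\ge0:\ \omega_A(h,\lambda)\le D\,\omega_{J_sf(x_0)}(h,\lambda)\text{ for all }(h,\lambda)\}.$$
Finally,
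$$\Delta_s(n,m,d)=\sup_{f,x_0}\ \inf\{\operatorname{loss}(A):A\text{ is an approximation of order }s\text{ of }f\text{ at }x_0,\ \dim A\le d\}.$$
Here $f$ ranges over the $C^{s-1,1}$ mappings from $\mathbb R^n$ to $\mathbb R^m$, and $\inf\emptyset=+\infty$.

**Remark 2.1.** Let $A$ be a first-order approximation. Add to $\langle\lambda,f\rangle$ a linear function whose value at $h$ is $t$. Then $A$ shows that the sum decreases along $h$ if $t+\sup\langle\lambda,A[h]\rangle<0$, and that it increases if $t+\inf\langle\lambda,A[h]\rangle>0$. The undecided values of $t$ form an interval of length $\omega_A(h,\lambda)$. The same holds at order 2 for quadratic perturbations, when $\langle\lambda,f'(x_0)h\rangle=0$.

Every nonempty compact convex set of matrices is a Clarke Jacobian (Ref. 19). We need a realization for which no approximation is narrower than this set. The familiar method of slow oscillation provides one.

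**Lemma 2.1.** Let $P\subseteq\mathcal M_s$ be a compact convex set with more than one point, consisting of symmetric mappings if $s=2$. There is $f$ of class $C^{s-1,1}$, smooth outside the origin, such that $J_sf(0)=P$ and every approximation $A$ of order $s$ of $f$ at $0$ satisfies
$$P[h]\subseteq\operatorname{cl}(A[h])\quad\text{for all }h. \tag{2}$$
In particular, $\omega_A\ge\omega_P$.

**Proof.** Choose $M_j\in P$, $j=0,1,\dots$, so that every tail of the sequence is dense in $P$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. The formula
$$\zeta(j+t)=(1-\chi(t))M_j+\chi(t)M_{j+1},\qquad t\in[0,1],$$
defines a smooth curve in $P$ with bounded first and second derivatives. Put $f(0)=0$ and, for $x\neq0$,
$$\rho(x)=\log\log(e+\|x\|^{-2}),\qquad f(x)=\zeta(\rho(x))[x].$$
As $x\to0$, we have $\|x\|\|\rho'(x)\|+\|x\|^2\|\rho''(x)\|\to0$. Hence
$$f^{(s)}(x)=s!\,\zeta(\rho(x))+o(1).$$
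Moreover, $f^{(s-1)}$ vanishes at $0$ and is continuous there. So $f\in C^{s-1,1}$.

For $h\ne0$, the cluster points of $f(th)/t^s=\zeta(\rho(th))[h]$ as $t\downarrow0$ fill $P[h]$. In particular $f^{(s)}(0)$ does not exist, and the last display gives $J_sf(0)=P$. Since $\operatorname{dist}(f(th)/t^s,A[h])\to0$, we also obtain (2). □

**Example 2.1.** The $m\times n$ Toeplitz matrices form a space $\mathcal T$ of dimension $m+n-1$, a standard example of a transitive space (Ref. 11). Let $h\neq0$ and $\lambda\ne0$. As $M$ runs through the natural basis of $\mathcal T$, the numbers $\langle\lambda,Mh\rangle$ are the coefficients of a product of two nonzero polynomials, so they do not all vanish. By compactness, for each locally Lipschitz $f$, a sufficiently large ball $A$ of $\mathcal T$ satisfies $\partial_Cf(x_0)[h]\subseteq A[h]$ for all $h$. Thus $A$ is a first-order approximation.

In the other direction, apply Lemma 2.1 to a ball $P$ of $\mathcal M_1$. Every approximation then has positive width at all pairs of nonzero vectors, which forces $\dim A\ge\max\{m,n\}$. So, at order 1, the lower end of the range of $d$ in (1) has the right order of magnitude.

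**Example 2.2.** Accuracy in one prescribed direction requires few dimensions. Let $n\ge2$, let $e_1$ be the first coordinate vector, and put $P=\partial_Cf(x_0)$. Let $A$ consist of the matrices whose first column lies in $P[e_1]$ and whose other columns form a Toeplitz matrix of norm at most $R$. For large $R$, Example 2.1 gives $P[h]\subseteq A[h]$ for all $h$. Hence $A$ is an approximation with $A[e_1]=P[e_1]$ and $\dim A\le2m+n-2$. The difficulty measured by (1) lies in serving all directions with one set.

## 3. Upper Bounds for the Loss

We recall four known results. For a bounded subset $W$ of a Euclidean space $E$, let $\mathcal N(W,t)$ be the least number of balls of radius $t$ covering $W$. Put $\gamma(W)=\mathbb E\sup_{w\in W}|\langle g,w\rangle|$, where $g$ is a standard Gaussian vector.

(F1) John's theorem (Ref. 20). If $Q=-Q$ is a convex body in an $N$ dimensional space $E$, then $N^{-1/2}B_E\subseteq Q\subseteq B_E$ for a suitable inner product on $E$.

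(F2) Warren's theorem (Ref. 21). If $t\ge k$, then $t$ real polynomials of degree at most $j$ in $k$ variables realize at most $(4ejt/k)^k$ sign vectors in $\{-1,1\}^t$.

(F3) Dudley's inequality (Ref. 22, Theorem 8.1.3, applied to $W\cup(-W)\cup\{0\}$). If $W\subseteq RB_E$, then
$$\gamma(W)\le c\int_0^R\sqrt{\log(1+2\mathcal N(W,t))}\,dt.$$

(F4) The matrix deviation inequality (Ref. 22, Theorem 9.1.1). If $G:E\to\mathbb R^d$ has independent centered Gaussian entries of variance $1/d$, then
$$\mathbb E\sup_{w\in W}\big|\|Gw\|-\|w\|\big|\le c\,\gamma(W)/\sqrt d.$$

In the next two lemmas, $\Phi:\mathbb R^k\to E$ is a nonzero polynomial mapping of degree at most 3, and
$$U=\{\Phi(z)/\|\Phi(z)\|:\Phi(z)\ne0\}.$$
The first lemma combines (F2) with the packing argument of Dudley (Ref. 23). Unlike the general estimate of Ref. 13, it does not involve $\dim E$.

**Lemma 3.1.** For $0<\epsilon\le1$, every $\epsilon$-separated subset of $U$ has at most $(c_1\epsilon^{-1}\log(2/\epsilon))^k$ points.

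**Proof.** Let $u_1,\dots,u_J\in U$ be $\epsilon$-separated. We may assume that $\log J\ge k$. Put $t=\lceil2\pi\epsilon^{-1}\log J\rceil$, so that $k\le t\le8\epsilon^{-1}\log J$.

The hyperplane orthogonal to a Gaussian vector separates two given points $u_j,u_{j'}$ with probability equal to their angle divided by $\pi$. This is at least $\epsilon/\pi$. Since $\binom J2e^{-t\epsilon/\pi}<1$, there are $g_1,\dots,g_t$ for which the vectors $(\operatorname{sign}\langle g_i,u_j\rangle)_{i\le t}$ are distinct and have no zero entry.

These are sign vectors of the polynomials $\langle g_i,\Phi(\cdot)\rangle$. By (F2), $y=J^{1/k}$ satisfies $y\le R\log y$ with $R=96e/\epsilon$. As $\log y\le\sqrt y$, we get $y\le R^2$, and therefore $y\le2R\log R$. □

**Lemma 3.2.** Let $\eta>0$, $d\ge(1+\eta)k$, and $M_1,\dots,M_r\in B_E$ with $r\le16^k$. There is a linear mapping $G:E\to\mathbb R^d$ such that, for all $u\in U$ and $i\le r$,
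$$\alpha\le\|Gu\|\le c_2,\qquad|\langle GM_i,Gu\rangle-\langle M_i,u\rangle|\le c_2\sqrt{k/d}, \tag{3}$$
where $\alpha>0$ depends only on $\eta$.

**Proof.** Take $G$ as in (F4). By Lemma 3.1 and (F3), both $\gamma(U)$ and $\gamma(\{M_1,\dots,M_r\})$ are at most $c\sqrt k$. Hence the set
$$W=U\cup\{u\pm M_i:u\in U,\ i\le r\}\subseteq 2B_E$$
satisfies $\gamma(W)\le c\sqrt k$. By (F4) and Markov's inequality, with probability at least $3/4$ we have $|\|Gw\|-\|w\||\le c\sqrt{k/d}$ on $W$. This and polarization give the two upper estimates in (3).

For the lower estimate, let $0<\epsilon\le1$ and
$$V=\{u-u':u,u'\in U,\ \|u-u'\|\le\epsilon\}.$$
Since $\mathcal N(V,t)\le\mathcal N(U,t/2)^2$, (F3) gives $\gamma(V)\le c\epsilon\sqrt{k\log(2/\epsilon)}$. By (F4), with probability at least $3/4$,
$$\|Gw\|\le\delta:=c\epsilon\sqrt{\log(2/\epsilon)}\quad\text{for all }w\in V.$$

For a unit vector $u$, the variable $d\|Gu\|^2$ has the chi-square law with $d$ degrees of freedom, so $\mathbb P(\|Gu\|\le t)\le(2t)^d$. Fix a maximal $\epsilon$-separated subset of $U$. If $4\delta\le1$, the probability that one of its points has $\|Gu\|\le2\delta$ is at most
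$$\big(c_1\epsilon^{-1}\log(2/\epsilon)(4\delta)^{1+\eta}\big)^k.$$
This is at most $1/4$ for a sufficiently small $\epsilon=\epsilon(\eta)$. The three favorable events then occur together with positive probability. On their intersection, $\|Gu\|\ge\delta$ for all $u\in U$. □

**Theorem 3.1.** Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^{s-1,1}$, let $N=\dim J_sf(x_0)$, and let $\eta>0$. If $(1+\eta)(m+n)\le d<N$, then $f$ has at $x_0$ a compact convex approximation $A$ of order $s$ with
$$\dim A\le d,\qquad\operatorname{loss}(A)\le\kappa_\eta\sqrt{N(m+n)/d},$$
where $\kappa_\eta\ge1$ depends only on $\eta$.

**Proof.** Put $k=m+n$, $P=J_sf(x_0)$, $Q=P-P$ and $E=\operatorname{span}Q$. Give $E$ the inner product from (F1). For $z=(h,\lambda)\in\mathbb R^k$, define $\Phi(z)\in E$ by
$$\langle M,\Phi(z)\rangle=\langle\lambda,M[h]\rangle\quad\text{for all }M\in E.$$
Then $\Phi$ is a polynomial mapping of degree at most 3. It is nonzero because $E\ne\{0\}$ and, for $s=2$, the elements of $E$ are symmetric. Moreover,
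$$\omega_P(z)=\max_{M\in Q}\langle M,\Phi(z)\rangle\ge N^{-1/2}\|\Phi(z)\|. \tag{4}$$

We first replace $Q$ by a finite set. The polynomials $\langle M,\Phi(\cdot)\rangle^k$, $M\in Q$, form a compact set whose span has dimension $r\le\binom{4k}k\le16^k$. Choose $M_1,\dots,M_r\in Q$ so that the determinant of the corresponding polynomials in this span has maximal absolute value. By Cramer's rule, every polynomial in the set is a combination of these with coefficients in $[-1,1]$. Taking $k$th roots, we obtain
$$\max_i|\langle M_i,\Phi(z)\rangle|\le\omega_P(z)\le16\max_i|\langle M_i,\Phi(z)\rangle|. \tag{5}$$

Take $G$ from Lemma 3.2, put $\epsilon=c_2\sqrt{k/d}$, fix $M_0\in P$, and define
$$A=M_0+16\,G^*\Big(\operatorname{co}\{\pm GM_i:i\le r\}+\frac\epsilon\alpha B_{\mathbb R^d}\Big).$$
This is a compact convex set of dimension at most $d$, symmetric about $M_0$. The support function of $A-M_0$ at $\Phi(z)$ equals
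$$\sigma(z)=16\Big(\max_i|\langle GM_i,G\Phi(z)\rangle|+\frac\epsilon\alpha\|G\Phi(z)\|\Big).$$
By (3)-(5),
$$\omega_P(z)\le\sigma(z)\le16\big(1+(1+c_2/\alpha)\epsilon\sqrt N\big)\,\omega_P(z).$$
The first inequality shows that the support function of $A[h]$ dominates that of $P[h]$. Hence $P[h]\subseteq A[h]$, and $A$ is an approximation by Proposition 2.1. Since $\omega_A=2\sigma$ and $Nk/d\ge1$, the second inequality gives the bound on the loss. □

**Remark 3.1.** For $s=1$, the set $A$ is also a Fréchet approximate Jacobian, by Proposition 2.2 of Ref. 1.

## 4. Lower Bounds for the Loss

### 4.1 A Polytope of Multilinear Forms

Fix positive integers $a,b_1,\dots,b_s$, and put $b=b_1\cdots b_s$ and $N=ab$. Identify $\mathbb R^b$ with $\mathbb R^{b_1}\otimes\dots\otimes\mathbb R^{b_s}$, and call the vectors $y=y^1\otimes\dots\otimes y^s$ *decomposable*. For $s=1$, every vector is decomposable. Let $\mathcal H$ be the space of $b\times a$ matrices. We identify $M\in\mathcal H$ with the multilinear form $(x,y^1,\dots,y^s)\mapsto y^TMx$.

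Let $v\in\mathbb R^a$ and $w^i\in\mathbb R^{b_i}$ be independent uniformly distributed sign vectors, normalized to have length one. Put
$$w=w^1\otimes\dots\otimes w^s,\qquad p=wv^T.$$
Then $\|p\|=1$ and
$$\mathbb E\langle Z,p\rangle^2=\|Z\|^2/N\quad\text{for all }Z\in\mathcal H. \tag{6}$$

We use Bonami's inequality (Ref. 24, Theorem 9.21). If $F$ is a polynomial of degree at most $j$ in independent uniform signs and $q\ge2$, then
$$\|F\|_{L_q}\le q^{j/2}\|F\|_{L_2},\quad\text{and hence}\quad\mathbb P\big(\|F\|>eq^{j/2}\|F\|_{L_2}\big)\le e^{-q}. \tag{7}$$
By the triangle inequality in $L_{q/2}$, this holds also for $F$ with values in a Euclidean space.

For an $a\times a$ matrix $S$ and a linear operator $T$ on $\mathcal H$, put
$$\psi(p)=\langle pS-Tp,p\rangle,\qquad\nu(T)=\max_{\|x\|=1}\big(\mathbb E\|(Tp)x\|^2\big)^{1/2}.$$

Given a subspace $L$, we seek a matrix $pS-Tp$ which is orthogonal to $L$ and correlated with $p$. The obvious choice is $S=I$, with $T$ the orthogonal projection onto $L$. However, $\nu(T)$ is then too large if $L$ is concentrated on a few columns. The next lemma removes this concentration.

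**Lemma 4.1.** Let $1\le d<N$ and $\theta=1-d/N$, and let $L\subseteq\mathcal H$ be a subspace with $\dim L\le d$. There are a symmetric matrix $S$ and an operator $T$, both of operator norm at most 1, such that

(i) $ZS-TZ$ is orthogonal to $L$ for every $Z\in\mathcal H$;

(ii) $\mathbb E\psi\ge\theta/2$;

(iii) $\nu(T)^2\le4d/(aN)$.

**Proof.** If $L=\{0\}$, take $S=I$ and $T=0$. Otherwise, consider first any positive definite $S\le I$. Let $(B_j)$ be a basis of $L$ which is orthonormal for the inner product $\langle MS,M'\rangle$, and put
$$TZ=\sum_j\langle Z,B_jS\rangle B_jS,\qquad\Gamma=\sum_jSB_j^TB_jS.$$
The operator $T$ is self-adjoint, and $TM=MS$ for $M\in L$. This gives (i).

The matrices $B_jS^{1/2}$ are orthonormal, so $Z\mapsto(\langle Z,B_jS\rangle)_j$ is a contraction. Hence $0\le T\le I$ and $\operatorname{tr}T\le d$. By (6),
$$\mathbb E\psi\ge\frac{\operatorname{tr}S}a-\frac dN,\qquad\mathbb E\|(Tp)x\|^2\le\frac1N\sum_j\|B_jSx\|^2=\frac{\langle\Gamma x,x\rangle}N. \tag{8}$$

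If $d>N/4$, take $S=I$. Then (ii) follows from (8). For a unit vector $x$, each coordinate of $(Tp)x$ has second moment at most $1/N$, by (6). So $\nu(T)^2\le b/N=1/a<4d/(aN)$.

Now let $d\le N/4$ and put $\tau=4d/a$. Fix a Frobenius orthonormal basis $(E_i)$ of $L$. For positive semidefinite $a\times a$ matrices $\Omega$, define
$$F(\Omega)=\log\det\big[\langle E_i(I+\Omega)^{-1},E_j\rangle\big]_{i,j}+\tau\operatorname{tr}\Omega.$$
Since $F(\Omega)\ge-d\log(1+\operatorname{tr}\Omega)+\tau\operatorname{tr}\Omega$, there is a minimizer $\Omega$. Take $S=(I+\Omega)^{-1}$.

A change of basis in $L$ alters $F$ only by a constant. Computing in the basis $(B_j)$, we find that the derivative of $F$ at $\Omega$ in a symmetric direction $H$ is
$$-\sum_j\langle B_jSHS,B_j\rangle+\tau\operatorname{tr}H=\operatorname{tr}\big(H(\tau I-\Gamma)\big).$$
It is nonnegative for all $H\ge0$. Thus $\Gamma\le\tau I$, and (8) gives (iii). It vanishes for $H=\Omega$, since both $\pm\Omega$ are feasible directions. Therefore
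$$\tau\operatorname{tr}\Omega=\operatorname{tr}(\Omega\Gamma)\le\operatorname{tr}(S^{-1}\Gamma)=\dim L\le d.$$
As $S\ge I-\Omega$, it follows that $\operatorname{tr}S\ge3a/4$. By (8), $\mathbb E\psi\ge1/2$. □

Put
$$K=24N^7,\qquad q=3\log K,\qquad\beta_0=eq^{(s+1)/2},\qquad\beta=\beta_0+1.$$
The next lemma gives a single sample which serves all pairs $(S,T)$, even those chosen after the sample is known.

**Lemma 4.2.** There is an absolute constant $N_0$ such that, for $N\ge N_0$, one can find outcomes $p_l=w_lv_l^T$, $l=1,\dots,K$, of the random matrix $p$ with the following property. Whenever $\|S\|_{\rm op}\le1$, $\|T\|_{\rm op}\le1$ and $\mathbb E\psi\ge1/(2N)$, there is an index $k$ such that $\psi(p_k)\ge\frac14\mathbb E\psi$ and, for all $l\ne k$,

(a) $|\langle p_k,p_l\rangle|\le\beta/\sqrt N$ and $|\langle p_kS,p_l\rangle|\le\beta/\sqrt N$;

(b) $\|(Tp_k)v_l\|\le\beta(\nu(T)+1/\sqrt N)$;

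(c) $\|p_kv_l\|_\infty\le\beta/\sqrt N$ and $\|(Tp_k)v_l\|_\infty\le\beta/\sqrt N$.

**Proof.** Draw the $K$ outcomes independently, and put $r=N^3$. First fix a pair $(S,T)$ as in the statement, and let $\mu=\mathbb E\psi$.

Call $k$ *good* if $\psi(p_k)\ge\mu/2$. As $\psi\le2$, each index is good with probability at least $\mu/4\ge1/(8N)$. Split the indices into $3r$ groups of size $8Nr$. A given group has no good index with probability at most $e^{-r}$. So there are at least $3r$ good indices, except with probability at most $3re^{-r}$.

Call an ordered pair $(k,l)$, $k\ne l$, *bad* if $\|(Tp_k)v_l\|>\beta_0\nu(T)$, or if one of the left-hand sides in (a) or (c) exceeds $\beta_0/\sqrt N$. Given the $l$th outcome, (a) and (c) involve $2b+2$ linear functionals of $p_k$, each of norm at most 1. By (6) and (7), the conditional probability that $(k,l)$ is bad is at most $(2b+3)e^{-q}\le5NK^{-3}$.

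Call $k$ *spoiled* if $(k,l(k))$ is bad for some $l(k)\neq k$. Suppose that at least $3r$ indices are spoiled, and consider the graph on these indices whose edges are the pairs $\{k,l(k)\}$ with both ends spoiled. Each of its subgraphs has no more edges than vertices, and so has a vertex of degree at most 2. Hence the graph is 3-colorable. Thus there is a set $\mathcal I$ of $r$ spoiled indices with $l(k)\notin\mathcal I$ for all $k\in\mathcal I$.

There are at most $K^{2r}$ choices of $\mathcal I$ and $(l(k))_{k\in\mathcal I}$. For each choice, the $r$ events that $(k,l(k))$ is bad are independent, conditionally on the outcomes outside $\mathcal I$. So the probability of having at least $3r$ spoiled indices is at most
$$K^{2r}(5NK^{-3})^r\le e^{-r}.$$
Consequently some index is good and not spoiled, except with probability at most $(3r+1)e^{-r}$.

The pairs $(S,T)$ under consideration lie in the unit ball of a space of dimension at most $2N^2$, normed by $\max\{\|S\|_{\rm op},\|T\|_{\rm op}\}$. With $\delta=N^{-2}$, their set therefore contains a $\delta$-net of at most $(3N^2)^{2N^2}$ points. For large $N$,
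$$(3N^2)^{2N^2}(3N^3+1)e^{-N^3}<1.$$
So we can fix a sample which has a good unspoiled index for each pair in the net.

Given an arbitrary $(S,T)$, use the index of a net point within distance $\delta$. In passing between the two pairs, $\psi$ and $\mathbb E\psi$ change by at most $2\delta$, while $\nu(T)$ and the left-hand sides in (a)-(c) change by at most $\delta$. This gives (a)-(c). For $N\ge24$, it also gives $\psi(p_k)\ge\mu/2-3\delta\ge\mu/4$. □

Fix such a sample, and put
$$P=\operatorname{co}\{\pm p_1,\dots,\pm p_K\},\qquad\sigma(x,y)=\max_{M\in P}y^TMx=\max_l|\langle x,v_l\rangle\langle y,w_l\rangle|. \tag{9}$$
Note that $\sigma(v_k,w_k)=1$ for each $k$.

**Proposition 4.1.** Let $N\ge N_0$, $a\le d<N$ and $\theta=1-d/N$. For every subspace $L\subseteq\mathcal H$ with $\dim L\le d$, there is an index $k$ with the following property. If $M\in L$ satisfies
$$|y^TMx|\le\sigma(x,y)\quad\text{for all }x\text{ and all decomposable }y, \tag{10}$$
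then
$$|w_k^TMv_k|\le\frac{c\log^{2s}N}\theta\sqrt{\frac d{aN}}.$$

**Proof.** Take $(S,T)$ from Lemma 4.1. Since $\theta\ge1/N$, Lemma 4.2 supplies an index $k$. Write $v=v_k$, $w=w_k=w^1\otimes\dots\otimes w^s$, $Z=Tp_k$ and $\psi=\psi(p_k)$, so that $\theta/8\le\psi\le2$. Put $\epsilon=3\beta\sqrt{d/(aN)}$. As $d\ge a$, for $l\ne k$ we have
$$|\langle p_k,p_l\rangle|\le\epsilon,\qquad|\langle p_kS,p_l\rangle|\le\epsilon,\qquad\|Zv_l\|\le\epsilon. \tag{11}$$

The vector $x=Sv-Z^Tw-\psi v$ is orthogonal to $v$, and
$$p_kS-Z=\psi p_k+wx^T-(I-ww^T)Z.$$
The left-hand side is orthogonal to $M$. Hence
$$\psi\,w^TMv=-w^TMx+\langle M,(I-ww^T)Z\rangle. \tag{12}$$

In the maximum defining $\sigma(x,w)$, the term $l=k$ vanishes. By (11), every other term is at most $\epsilon+\epsilon+2\epsilon$. So (10) gives $|w^TMx|\le4\epsilon$.

For the last term of (12), let $\Pi_i$ be the orthogonal projection onto $(w^i)^\perp$, and let $\xi^i\in\{-1,1\}^{b_i}$ be independent and uniform. Put
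$$y_1=\Pi_1\xi^1\quad\text{if }s=1,\qquad\qquad y_1=\Pi_1\xi^1\otimes\xi^2,\quad y_2=w^1\otimes\Pi_2\xi^2\quad\text{if }s=2.$$
These random vectors are decomposable and orthogonal to $w$, and $\sum_i\mathbb E\,y_iy_i^T=I-ww^T$. By (10),
$$|\langle M,(I-ww^T)Z\rangle|=\Big|\sum_i\mathbb E\,y_i^TM(Z^Ty_i)\Big|\le\sum_i\mathbb E\max_{l\ne k}|\langle y_i,Zv_l\rangle\langle y_i,w_l\rangle|.$$

For fixed $z$, the variable $\langle y_i,z\rangle$ is a polynomial of degree at most $s$ in the signs, with $L_2$ norm at most $\|z\|$. By Hölder's inequality, (7) and (11), each product under the maximum has $L_q$ norm at most $(2q)^s\epsilon$. The expectation of the maximum is therefore at most $K^{1/q}(2q)^s\epsilon\le2(2q)^s\epsilon$.

Returning to (12), we obtain
$$|w^TMv|\le8\theta^{-1}\big(4+2s(2q)^s\big)\epsilon.$$
It remains to note that $q^s\beta\le c\log^{2s}N$. □

### 4.2 Lower Bounds for Approximations

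**Theorem 4.1.** Let $N=N_s>\max\{m,n\}$. There is a mapping $f:\mathbb R^n\to\mathbb R^m$ of class $C^{s-1,1}$, smooth outside the origin, with the following property. If $\max\{m,n\}\le d<N$ and $A$ is an approximation of order $s$ of $f$ at $0$ with $\dim A\le d$, then
$$\operatorname{loss}(A)\ge\frac c{\log^{2s}N}\Big(1-\frac dN\Big)\sqrt{\frac{N(m+n)}d}.$$

**Proof.** For any mapping from Lemma 2.1, all approximations have loss at least 1. This settles the case $N<N_0$, if $c$ is small enough. Assume that $N\ge N_0$.

For $s=1$, consider the bilinear forms in $(h,\lambda)$. For $s=2$, write $h=(h',h'')\in\mathbb R^{\lfloor n/2\rfloor}\times\mathbb R^{\lceil n/2\rceil}$ and consider the trilinear forms in $(h',h'',\lambda)$. In both cases the forms constitute a space of dimension $N$. Each of them equals $\langle\lambda,M[h]\rangle$ for a unique $M\in\mathcal M_s$, required to be symmetric when $s=2$.

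Among the $s+1$ vector variables, call $x\in\mathbb R^a$ one of largest dimension, and call the others $y^1,\dots,y^s$. Then
$$(m+n)/3\le a\le\max\{m,n\}\le d,$$
and the space of forms is identified with $\mathcal H$. Regard the polytope $P$ in (9) as a subset of $\mathcal M_s$, and take $f$ from Lemma 2.1. Under these identifications, $\omega_P=2\sigma$.

Let $A$ be an approximation with $\dim A\le d$ and finite loss $D$. Then $D\ge1$. For $M,M'\in A$, the function
$$\phi_{M,M'}(h,\lambda)=\frac1{2D}\langle\lambda,(M-M')[h]\rangle$$
is bounded in absolute value by $\sigma$. It belongs to $\mathcal H$. For $s=1$ this is clear. For $s=2$, the function $\sigma$ vanishes when $h'=0$ or $h''=0$, so only the mixed terms of $\phi_{M,M'}$ can be nonzero.

These functions span a subspace $L\subseteq\mathcal H$ of dimension at most $d$, and each satisfies (10). Let $k$ be given by Proposition 4.1. Since $\omega_A\ge\omega_P$ and $\sigma(v_k,w_k)=1$, the supremum of their values at the point corresponding to $(v_k,w_k)$ is at least $1/D$. Thus
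$$\frac1D\le\frac{c\log^{2s}N}{1-d/N}\sqrt{\frac d{aN}}.$$
The assertion follows from $a\ge(m+n)/3$. □

**Corollary 4.1.** If $\eta\in(0,1)$ and $(1+\eta)(m+n)\le d\le(1-\eta)N_s$, then (1) holds.

**Proof.** The lower bound follows from Theorem 4.1, since $N_s\ge mn^s/5$ whenever $N_s>0$. For the upper bound, note that $\dim J_sf(x_0)\le mn^s$. If this dimension exceeds $d$, apply Theorem 3.1. Otherwise take $A=J_sf(x_0)$. □

**Remark 4.1**

(i) Let $s=1$ and $m,n\ge2$. For the mappings of Theorem 4.1, a uniformly bounded loss forces $\dim A\ge(1-o(1))mn$ as $m+n\to\infty$. So no fixed fraction of the $mn$ dimensions can be saved at a bounded cost.

(ii) The proof uses only the inequality $\omega_A\ge\omega_P$. For $s=1$, the upper Dini derivative of $\langle\lambda,f\rangle$ at $0$ in the direction $h$ equals $\max_{M\in P}\langle\lambda,Mh\rangle$. Hence this inequality, and with it the theorem, holds also for all approximate Jacobians in the sense of Ref. 10.

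(iii) We do not know whether the logarithmic gap in (1) can be removed. For $s=2$, the lower bound covers $d<m\lfloor n^2/4\rfloor$, while a Clarke Hessian may have dimension $mn(n+1)/2$. The remaining range is not treated here.

## 5. Necessary Conditions with Low Dimensional Approximations

Recall that $x_0$ is a local weakly efficient solution of (VP) if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x$ near $x_0$. For a first-order approximation $A$ with recession cone $A_\infty$, the necessary condition in Theorem 3.3(i) of Ref. 1 reads
$$\forall h\in\mathbb R^n,\ \exists M\in\operatorname{cl}A\cup(A_\infty\setminus\{0\}):\quad Mh\notin-\operatorname{int}C. \tag{13}$$

The loss takes all multipliers $\lambda$ into account. We now show that low dimension weakens (13) even for the fixed cone $C=\mathbb R^m_+$. Note that, for linear $\Lambda$, the set $A+\Lambda$ is an approximation of $f+\Lambda$.

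**Theorem 5.1.** Let $mn\ge N_0$ and $C=\mathbb R^m_+$. There is a locally Lipschitz mapping $f:\mathbb R^n\to\mathbb R^m$ with the following property. Let $\theta\in(0,1)$, let $A$ be a first-order approximation of $f$ at $0$ with $\dim A\le(1-\theta)mn$, and put
$$D=c\,\theta\sqrt n/\log(mn).$$
Then there are $\Lambda\in\mathcal M_1$ and $h\in\mathbb R^n$ such that

(i) the approximation $A+\Lambda$ of $f+\Lambda$ satisfies (13);

(ii) $Mh\in-\operatorname{int}C$ for all $M\in\partial_C(tf+\Lambda)(0)$ and all $t\in[0,D]$.

In particular, if $D\ge1$, the Clarke Jacobian shows that $0$ is not a local weakly efficient solution for $f+\Lambda$, whereas $A+\Lambda$ does not.

**Proof.** Use Section 4.1 with $s=1$, $a=n$ and $b=m$, and take $f$ from Lemma 2.1 for the polytope (9). Choose $c$ so that $D<\theta\sqrt n/(12\beta)$. Put
$$|h|_*=m^{-1/2}\max_l|\langle h,v_l\rangle|.$$
Then $\|Mh\|_\infty\le|h|_*$ for all $M\in P$. We claim that
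$$(\bar Mh)_i>D|h|_*\quad\text{for some }\bar M\in A,\ h\in\mathbb R^n,\ i\le m. \tag{14}$$

Suppose not. Then $\|Mh\|_\infty\le D|h|_*$ for all $h$ and all $M\in\frac12(A-A)$. Apply Lemma 4.2 with $S=I$ and with $T$ the orthogonal projection onto $L=\operatorname{span}(A-A)$. This is allowed, since
$$\mathbb E\psi=1-\dim L/N\ge\max\{\theta,1/N\}.$$
For the resulting index $k$, write $v=v_k$, $w=w_k$ and $Y=p_k-Tp_k$. Then $Y\perp L$, $\|Y\|\le1$ and $\langle Yv,w\rangle\ge\theta/4$.

Let $y_1,\dots,y_m$ be the rows of $Y-Yvv^T$. They are orthogonal to $v$. For $l\ne k$, part (c) of Lemma 4.2 gives $\|Yv_l\|_\infty\le2\beta/\sqrt N$ and $|\langle v,v_l\rangle|\le\beta/\sqrt n$. Therefore
$$\sum_i|y_i|_*\le\frac1{\sqrt m}\sum_i\Big(\frac{2\beta}{\sqrt N}+\frac{\beta|(Yv)_i|}{\sqrt n}\Big)\le\frac{3\beta}{\sqrt n}.$$
For $M\in\frac12(A-A)$, we have
$$0=\langle M,Y\rangle=\langle Mv,Yv\rangle+\sum_i(My_i)_i,$$
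and hence $|\langle Mv,Yv\rangle|\le3D\beta/\sqrt n$. By (2), both $w$ and $-w$ lie in $\operatorname{cl}(A[v])$, so $Mv$ can be taken arbitrarily close to $w$. It follows that $\theta/4\le3D\beta/\sqrt n$, contrary to the choice of $D$. This proves (14).

With $\bar M$, $h$ and $i$ as in (14), define
$$\Lambda x=-(\bar Mx)_i\,(1,\dots,1)^T.$$
The $i$th row of $\bar M+\Lambda$ is zero, so this element of $A+\Lambda$ maps no vector into $-\operatorname{int}C$. This gives (i).

Finally, $\partial_C(tf+\Lambda)(0)=tP+\Lambda$. For $M'\in P$ and $0\le t\le D$, every coordinate of $(tM'+\Lambda)h$ is at most $D|h|_*-(\bar Mh)_i<0$. This gives (ii). □

**Remark 5.1**

(i) The theorem has content already for two objectives, since Example 2.1 then supplies approximations of dimension $n+1$. The perturbation $\Lambda$ has to depend on $A$. Indeed, by Example 2.2, any one descent direction detected by the Clarke Jacobian is also detected by an approximation of dimension at most $2m+n-2$.

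(ii) For $m\le n$ and for Clarke Jacobians symmetric about the origin, such as (9), the factor $\sqrt n$ cannot be replaced by one of larger order. Fix $\theta$ and $\eta$, and suppose that $d=\lfloor(1-\theta)mn\rfloor\ge(1+\eta)(m+n)$. If $\dim P\le d$, take $A=P$. Otherwise take $M_0=0$ in the proof of Theorem 3.1. In both cases $\dim A\le d$ and $A[h]\subseteq D'P[h]$ for all $h$, with $D'=O(\sqrt n)$. So, for every $\Lambda$, each descent direction detected by $\partial_C(D'f+\Lambda)(0)$ is detected by $A+\Lambda$.
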